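# On the Optimal Depth of Mixture-of-Experts for Compositionally Sparse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and E (2025) showed that a mixture-of-experts network (MoE) with $2L$ layers and $E$ experts per layer approximates compositionally sparse functions with $E^L$ pieces. We determine how much depth such functions need when each layer has $N$ experts of arbitrary size. For uniform error on polyhedral pieces with jumps, the least depth is $\lceil\log_N\mu\rceil$ or one more, where $\mu$ is the largest number of pieces meeting at a point. For average error, we consider networks that are $\Lambda$-Lipschitz along each route. For arbitrary scalar subtasks on independent inputs, we find their optimal error at every depth $T$, up to an additive $4\sqrt{\ln(NT)/L}$. The lower bound is a direct-sum theorem: experts that process the $L$ inputs jointly still pay the sum of the individual routing costs. This fails for subtasks with two real outputs.

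## 1 Introduction

A deep MoE sends each input through a sequence of experts, so it has exponentially many routes. Wang and E (2025) use these routes to approximate targets
$$f(x)=\big(f_1(x_1),\dots,f_L(x_L)\big),\qquad x\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_L,\tag{1}$$
where each scalar function $f_l$ has $E$ pieces $f_{l,i}$. Their Theorems 5.2 and 5.3 spend two layers on each factor and give each of the $E^L$ pieces its own route. They prove no lower bound.

This construction could be wasteful in two ways. Different pieces could share a route. An expert could also read all the factors at once, so that one routing decision serves several subtasks. We quantify both possibilities. **Our contributions** are as follows.

- **Uniform error.** Depth limits the number of pieces that meet at a point, and places no limit on their total number (Theorem 4.1). For Wang and E's cube target with jumps and $E$ experts per layer, the optimal depth is $\lceil L/\log_2E\rceil$, up to one layer. With two-dimensional factors, $L$ layers can be necessary.

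- **Average error.** We determine the trade-off between depth, number of experts, Lipschitz constant and error for every bounded target (1) with independent factors (Theorem 5.2). The result is non-asymptotic and has an absolute constant. Its lower bound holds for experts of any width and depth.

- **Sharpness.** We evaluate the trade-off in closed form for a cube target (Corollary 6.1). We also give a vector-valued example where joint processing does save depth (Proposition 6.2).

## 2 Related Works

**Expressive power of MoE.** The closest work is Wang and E (2025). Boix-Adsera and Rigollet (2025) separate MoE layers of different granularity, and Boix-Adsera (2025) proves inapproximability with few active neurons. These lower bounds concern one layer of limited active width. Su et al. (2026) count linear regions, and Tran Huu et al. (2026) measure neighborhoods of routing discontinuities. Deylam Salehi and Khalesi (2026) compute a rate–distortion curve for routing within a fixed finite bank of experts. We optimize over the experts as well, including those that couple the subtasks. To our knowledge, matching depth bounds for (1) that hold at every width were not known.

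**Source coding.** Our formula is a distortion–rate function (Shannon, 1959) whose reproduction letters are Lipschitz functions. We use the standard random coding argument and the dual method of Csiszár (1974).

**Orders and zero-error coding.** Viewing Lipschitz graphs as antichains is a known device; see Alberti, Csörnyei and Preiss (2005). The finite core of our product inequality is the classical multiplicativity of weighted independence numbers for strong products of perfect graphs, which goes back to Shannon (1956). We prove the case we need using the transfer map of Stanley (1986). Proposition 6.2 realizes Shannon's pentagon code by isometries.

**Branching and topology.** Lower bounds on branching from continuity go back to Smale (1987). The construction in Theorem 4.1 borrows the cumulative sums of systematic sampling (Madow, 1949).

## 3 Preliminaries

**Basic notations.** Write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. Entropy $H$ and mutual information $I$ are in nats. The binary entropy $H_{\rm b}$ is in bits. Piecewise linear functions have finitely many pieces.

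### 3.1 MoE networks

We use the model of Wang and E. A layer has $N\ge2$ ReLU networks as experts and a linear gate. It applies the expert with the highest score, breaking ties by index. Let $\mathcal H^{T,N}$ be the class of networks with $T$ such layers, with no restriction on expert size or on the dimensions between layers. Let $\mathcal H^{T,N}_{2,m}$ be the subclass with two-layer experts of width $m$.

The *route* $J(x)\in[N]^T$ lists the experts applied to $x$. The *cell* of route $j$ is $\{x\in\mathcal M:J(x)=j\}$. On this cell the network $\Psi$ equals the *route map* $\Psi^{j}$, the composition of the listed experts. Each route map is defined and continuous on the whole input space.

An expert can copy a coordinate using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. As in Wang and E, a layer with identical experts acts as a dense layer.

### 3.2 Classical results

- **(F1)** A real Lipschitz function on a subset of $\mathbb R^D$ extends to $\mathbb R^D$ with the same constant (McShane, 1934).
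- **(F2)** Two-layer ReLU networks are dense in $C(K)$ for compact $K\subset\mathbb R^n$ (Pinkus, 1999), hence in $L^2$ of any Borel probability measure on $K$. Every continuous piecewise linear function is a ReLU network (Arora et al., 2018).
- **(F3)** Let $Y$ be a function of $L$ independent variables, each of which can change it by at most $1$. For $t\ge0$, each of $\mathbb P(Y\ge\mathbb EY+t)$ and $\mathbb P(Y\le\mathbb EY-t)$ is at most $e^{-2t^2/L}$ (McDiarmid, 1989).
- **(F4)** Let $W'$ be a copy of $W$ independent of $X$. If $0\le u\le1$, then $|\mathbb Eu(X,W)-\mathbb Eu(X,W')|\le\sqrt{I(X;W)/2}$ (Pinsker's inequality).
- **(F5)** Let $A$ occupy a fraction $\theta>0$ of a cube $Q\subset\mathbb R^L$. A polynomial $q$ of degree at most $k$ satisfies $\sup_Q|q|\le(4L/\theta)^k\sup_A|q|$ (Brudnyi and Ganzburg, 1973).

## 4 Theory for Uniform Error

### 4.1 Piecewise functions and their multiplicity

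Let $\Omega_1,\dots,\Omega_S\subset\mathbb R^n$ be full-dimensional compact convex polytopes with disjoint interiors. A *piecewise continuous* target equals a continuous map $F_i:\Omega_i\to\mathbb R^k$ on the interior of each $\Omega_i$. The *multiplicity* $\mu$ is the largest number of polytopes with a common point.

The *uniform error* is the essential supremum of $\|f(x)-\Psi(x)\|_\infty$, so values on interfaces do not matter.

The *cube target* is Equation (4) of Wang and E: the case of (1) with $\mathcal M_l=[0,E]$, $E\ge2$, and $f_l=f_{l,i}$ on $(i-1,i)$. We take each $f_{l,i}$ continuous on $[i-1,i]$ and allow jumps at the integers. There are $E^L$ pieces, but $\mu=2^L$.

### 4.2 Theoretical results and insights

**Theorem 4.1 (Multiplicity determines depth).**

1. If $N^{T-1}\ge\mu$, then $\mathcal H^{T,N}$ approximates every piecewise continuous target with arbitrarily small uniform error.
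2. Suppose $\mu$ polytopes contain a point $v$, and their values $F_i(v)$ are pairwise at least $\gamma>0$ apart in $\ell_\infty$. If $N^T<\mu$, then every $\Psi\in\mathcal H^{T,N}$ has uniform error at least $\gamma/2$.

**Corollary 4.2 (Cube target).** If every $f_l$ has a jump, the least depth that allows arbitrarily small uniform error is $\lceil L/\log_2N\rceil$ or one more.

Moreover, let $b=\lfloor\log_2N\rfloor$, and suppose each $f_{l,i}$ is within $\eta$ of a two-layer network of width $m$. Then uniform error at most $\eta$ is attained in
$$\mathcal H^{\lceil L/b\rceil+1,\,N}_{2,m'},\qquad m'=O\big(E(L+bm)\big).$$

**Comparison with Wang and E.** Take $N=E$. Their depth $2L$ can be reduced by a factor of about $2\log_2E$, at the price of wider experts. For targets with jumps, no width permits a further reduction.

The saving depends on the geometry. Let each $\mathcal M_l$ be a convex polygon cut into $E\ge3$ triangles at its center, where the subfunctions take distinct values. Then $\mu=E^L$, and the least depth is $L$ or $L+1$.

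**Key insight.**

> *Pieces need different routes only where they touch. By changing routes inside a piece, the network can meet all these local requirements at once.*

The threshold $2^L$ also appears for continuous targets with kinks, if every route is required to solve a smooth subproblem.

**Proposition 4.3 (Continuous interfaces).** In the cube target, suppose each $f_l$ has a knot where the two adjacent subfunctions are $C^{k+1}$ and have different Taylor polynomials of degree $k$. Let $\Psi$ be a measurable selection among fewer than $2^L$ maps in $C^{k+1}([0,E]^L;\mathbb R^L)$, whose partial derivatives of order $k+1$ are bounded by $B\ge1$. Then its uniform error is at least $cB^{-k}$, where $c=c(f,k)>0$.

## 5 Theory for Average Error

The obstruction in Section 4 lives near a single point. We now study the depth needed on typical inputs.

### 5.1 Stable networks and the cost of routing

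In (1), let $\mathcal M_l\subset\mathbb R^D$ be compact and let $f_l:\mathcal M_l\to[0,1]$ be Borel. After rescaling, this includes both of Wang and E's targets, with their convention $f_{\rm out}=\mathrm{id}$. Let $X=(X_1,\dots,X_L)$ have independent factors $X_l\in\mathcal M_l$ with arbitrary laws.

Fix a continuous nondecreasing loss $\varphi:[0,\infty)\to[0,1]$, such as $\min(t^2,1)$. Put
$$d_l(x,y)=\varphi(|y-f_l(x)|),\qquad \mathrm{err}(\Psi)=\frac1L\sum_{l}\mathbb E\,d_l\big(X_l,\Psi_l(X)\big).$$

By (F2), one sufficiently wide and steep expert approximates $f$ in mean. A lower bound valid at every width must therefore involve steepness. Fix $p\in[1,\infty]$ and $\Lambda>0$, and write $\|x\|_p=\|(|x_1|,\dots,|x_L|)\|_p$.

**Definition 5.1 (Stability).** A network is *$\Lambda$-stable* if $\|\Psi(x)-\Psi(x')\|_p\le\Lambda\|x-x'\|_p$ whenever $x,x'\in\mathcal M$ have the same route. Let $\mathcal E_\Lambda(T,N)$ be the infimum of $\mathrm{err}(\Psi)$ over $\Lambda$-stable $\Psi\in\mathcal H^{T,N}$.

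Every network in $\mathcal H^{T,N}$ is stable for some $\Lambda$. The definition leaves the gates and the jumps between cells unconstrained. Each output may depend on every input factor.

The answer will involve only one factor at a time. Let $\mathcal G_l$ be the set of $\Lambda$-Lipschitz functions $\mathcal M_l\to[0,1]$. For $r\ge0$ define
$$\Delta(r)=\inf\Big\{\frac1L\sum_l\mathbb E\,d_l\big(X_l,W_l(X_l)\big)\ :\ \sum_lI(X_l;W_l)\le r\Big\}.\tag{2}$$
Here $W_l$ is a finitely valued random element of $\mathcal G_l$, jointly distributed with $X_l$. It models an expert chosen for factor $l$, and $I(X_l;W_l)$ is the routing cost of that choice.

### 5.2 Theoretical results and insights

**Theorem 5.2 (Main result).** For all $L,T\ge1$ and $N\ge2$,
$$\Delta(T\ln N)\ \le\ \mathcal E_\Lambda(T,N)\ \le\ \Delta(T\ln N)+4\sqrt{\frac{\ln(NT)}{L}}.$$
More strongly, every $\Lambda$-stable network satisfies $\mathrm{err}(\Psi)\ge\Delta\big(H(J(X))\big)$. The upper bound uses two-layer experts, and route maps of the form $x\mapsto(g_1(x_1),\dots,g_L(x_L))$.

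**Corollary 5.3 (Routing helps only at linear depth).**

1. $\mathcal E_\Lambda(T,N)\ge\Delta(0)-\sqrt{T\ln N/(2L)}$, and $\Delta(0)$ is the optimal error of a $\Lambda$-Lipschitz dense network.
2. Suppose all factors are identical, and let $\Delta_1$ be (2) for one factor. For fixed $N$ and $\tau>0$,
$$\lim_{L\to\infty}\mathcal E_\Lambda(\lfloor\tau L\rfloor,N)=\Delta_1(\tau\ln N).$$
Two-layer experts of width $O(L)$ come within any fixed $\eta>0$ of this limit.

In particular, beating the best $\Lambda$-Lipschitz dense network by $\eta$ requires $N\ge\exp(2\eta^2L/T)$, however large the experts are. If every $f_l$ is itself $\Lambda$-Lipschitz, $\Delta$ is constant and routing cannot lower the error.

**Comparison with classical source coding.** Shannon's converse gives the lower bound if each route map is assumed to act factor by factor. Our route maps see the entire input, so the function applied to $x_l$ depends on the other factors as well as on the route. Proposition 6.2 shows that this freedom can matter. For scalar subtasks, the following inequality removes it.

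**Theorem 5.4 (Product inequality).** Let $h_l:\mathcal M_l\times[0,1]\to[0,\infty)$ be bounded, Borel, and continuous in the second argument. Let $C\subset\mathcal M$ be Borel, and let $G:C\to[0,1]^L$ be $\Lambda$-Lipschitz for $\|\cdot\|_p$. Then
$$\mathbb E\Big[\mathbf 1_C(X)\prod_lh_l\big(X_l,G_l(X)\big)\Big]\le\prod_l\alpha_l,\qquad\alpha_l:=\sup_{g\in\mathcal G_l}\mathbb E\,h_l\big(X_l,g(X_l)\big).$$
Continuity of $h_l$ is unnecessary if every $X_l$ has finite support.

**Key insight.**

> *For a scalar output, "too steep to share an expert" is a partial order. This forces the routing costs of independent subtasks to add.*

### 5.3 Practical suggestions

**Measure the entropy of whole routes.** The error floor depends on $H(J(X))$. Balancing each layer separately does not make this entropy large, since different layers may repeat the same decision.

**Compare architectures by their routing budget.** The lower bound uses only the cells and stability. It therefore also holds with nonlinear gates and shared experts, and for top-$K$ routing with $\binom NK$ in place of $N$.

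## 6 Two Worked Examples

**Example I. A closed-form trade-off.** Let $X$ be uniform on $[0,E]^L$, and let $f_l(z)=\lfloor z\rfloor\bmod2$. Fix $\Lambda\ge2$ and $0\le\varepsilon<1/2$. Output $l$ *misses* if $|\Psi_l(X)-f_l(X_l)|>\varepsilon$. Put
$$\rho=\frac{2(1-2\varepsilon)}{\Lambda}\cdot\frac{E-1}{E}.$$

**Corollary 6.1.** Let $0<\delta<\rho/2$. Let $T_L$ be the least depth of a $\Lambda$-stable network whose expected fraction of misses is at most $\delta$. Then
$$T_L\ \ge\ \frac{\rho\,\big(1-H_{\rm b}(\delta/\rho)\big)}{\log_2N}\,L$$
for every $L$, and the ratio of the two sides tends to $1$ as $L\to\infty$.

For $\delta\ll\rho$, the required depth is thus inversely proportional to the Lipschitz constant.

**Example II. Two outputs break additivity.** Let $X_l$ be uniform on the fifth roots of unity in $\mathbb C=\mathbb R^2$, and let $f_l(z)=z^2$. Take $\Lambda=1$, $N=5$, $\varphi(t)=\min(t^2,1)$ and $L$ even. Define stability and $\Delta$ as before, using $\mathbb C$-valued functions.

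**Proposition 6.2.** A $1$-stable network of depth $T=L/2+1$ has zero error, although $\Delta(T\ln5)\ge c>0$ for all large $L$. Among $1$-stable networks, depth $L/2$ is necessary for zero error.

## 7 Conclusion and Future Work

We determined the depth needed for compositionally sparse targets when expert size is unrestricted. Under uniform error it is set by the number of pieces meeting at a point. Under average error it is set by a sum of one-factor routing costs.

**Limited width.** Our lower bounds hold at every width, but we have not optimized the widths in the matching constructions. Narrow experts may need more depth.

**Beyond scalar independent subtasks.** Proposition 6.2 shows that vector-valued subtasks need a different formula. That case remains open, as do dependent factors and subtasks with overlapping inputs.

## References

- Alberti, Csörnyei, Preiss (2005). Structure of null sets in the plane and applications. *European Congress of Mathematics*.
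- Arora, Basu, Mianjy, Mukherjee (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Boix-Adsera (2025). Secret mixtures of experts inside your LLM. arXiv:2512.18452.
- Boix-Adsera, Rigollet (2025). The power of fine-grained experts. arXiv:2505.06839.
- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*
- Csiszár (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.*
- Deylam Salehi, Khalesi (2026). Expert routing for communication-efficient MoE via finite expert banks. arXiv:2605.05278.
- Lovász (1979). On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*.
- Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.*
- McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- McShane (1934). Extension of range of functions. *Bull. AMS*.
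- Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*.
- Shannon (1956). The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory*.
- Shannon (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*
- Smale (1987). On the topology of algorithms, I. *J. Complexity*.
- Stanley (1986). Two poset polytopes. *Discrete Comput. Geom.*
- Su, Tang, Gong, Liu (2026). Sparsity is combinatorial depth. arXiv:2602.03204.
- Tran Huu et al. (2026). Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036.
- Wang, E (2025). On the expressive power of mixture-of-experts for structured complex tasks. *NeurIPS*; arXiv:2505.24205.

# Appendix

## A Proofs in Section 4

### A.1 Proof of Theorem 4.1

*Proof sketch:* We cover the domain by $\mu$ closed sets, on each of which the pieces have been separated from one another. We then route exactly to one of these sets.

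**Separating the pieces.** Distances in this proof are in $\ell_\infty$. By compactness, there is $r>0$ such that no point of $\bigcup_i\Omega_i$ is at distance less than $r$ from more than $\mu$ polytopes. Define the continuous piecewise linear functions
$$w_i(x)=\big(1-\mathrm{dist}(x,\Omega_i)/r\big)_+,\qquad s_i=\sum_{i'<i}w_{i'}.$$
On $\Omega_i$ we have $w_i=1$, so $0\le s_i\le\mu-1$. On $\Omega_i\cap\Omega_{i'}$ with $i<i'$ we have $s_{i'}\ge s_i+1$.

Put $\theta=(\mu-1)/\mu$. For $c\in[\mu]$, let
$$A_{i,c}=\{x\in\Omega_i:(c-1)\theta\le s_i(x)\le c\theta\},\qquad A_c=\bigcup_iA_{i,c}.$$
For fixed $i$, the sets $A_{i,c}$ cover $\Omega_i$. For fixed $c$, they are compact and pairwise disjoint, because $\theta<1$. Hence the function equal to $F_i$ on $A_{i,c}$ is continuous on $A_c$. Given $\eta>0$, (F2) provides a network $g_c$ within $\eta$ of it.

**Routing mechanism.** Assign the sets $A_c$ to distinct leaves of the complete $N$-ary tree of height $T-1$. Unused leaves receive the empty set and the zero function. For a node $u$, let $B_u$ be the union of the sets at or below it. Put $\sigma_u(x)=-\mathrm{dist}(x,B_u)$, or $\sigma_u=-1$ if $B_u$ is empty. Each $B_u$ is a finite union of polytopes, so $\sigma_u$ is a ReLU network by (F2).

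Layer 1 is dense and outputs all $\sigma_u(x)$ and all leaf values $g_c(x)$. Each later layer receives the data of a subtree. Its gate reads the scores of the root's $N$ children, and its $e$-th expert projects onto the data of the $e$-th child. The last layer outputs the leaf value.

**The final estimate.** If $x\in B_u$, the highest child score is $0$, and the selected child's set contains $x$. The selected leaf therefore satisfies $x\in A_c$. If $x$ is interior to $\Omega_i$, it belongs to no other polytope. Thus $x\in A_{i,c}$, and the error is at most $\eta$. This proves part 1.

**Lower bound.** Suppose the uniform error is $\eta<\gamma/2$. For each $\Omega_i\ni v$, choose interior points tending to $v$ at which the error is at most $\eta$. A subsequence has a constant route $j_i$. Continuity gives $\|\Psi^{j_i}(v)-F_i(v)\|_\infty\le\eta$. The $\mu$ routes $j_i$ are therefore distinct, so $N^T\ge\mu$. ∎

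### A.2 Proof of Corollary 4.2

For the first claim, apply Theorem 4.1 with $\mu=2^L$, taking $v_l$ to be a jump of $f_l$.

**Expert networks.** Each width-$m$ approximant of $f_{l,i}$ has at most $m$ breakpoints. Join the approximants for odd $i$ by linear interpolation across the gaps, obtaining $g_l^{+}$. Do the same for even $i$, obtaining $g_l^-$. Both are continuous piecewise linear functions of one variable with $O(Em)$ breakpoints. They are therefore two-layer networks of width $O(Em)$.

**Routing mechanism.** Let $\zeta$ be a continuous zigzag with $O(E)$ breakpoints, positive on $(i-1,i)$ for odd $i$ and negative for even $i$. Layer 1 outputs $x$ and all $\zeta(x_l)$.

Each later layer handles a block of at most $b$ factors. For every sign vector $s$ on the block, it has an expert with the linear score $\sum_ls_l\zeta(x_l)$. Unused experts have score $0$. Off the interfaces, the unique winner is $s_l=\operatorname{sign}\zeta(x_l)$.

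This expert replaces $x_l$ by $g_l^{s_l}(x_l)$ within the block and copies the other coordinates. The last layer discards the zigzags. The error is at most $\eta$ and the width is $O(EL+Ebm)$. ∎

### A.3 Proof of Proposition 4.3

Let $v$ be the vector of the given knots, and let $Q=v+[-s,s]^L$ with $0<s\le1$. Some map is selected on a fraction at least $1/(2^L-1)\ge2^{-L}+4^{-L}$ of $Q$. Each orthant at $v$ occupies a fraction $2^{-L}$. Hence there are two orthants in each of which this map is selected on a fraction at least $8^{-L}$ of $Q$. Choose a coordinate $l$ in which these orthants differ.

Let $q$ be the degree-$k$ Taylor polynomial at $v$ of the map's $l$-th output. Let $q_\pm$ be those of the two subfunctions of $f_l$. If the uniform error is $\eta$, then $|q-q_\pm|\le\eta+CBs^{k+1}$ almost everywhere on the respective sets.

Apply (F5) to both differences. Since $q_+-q_-$ is a fixed nonzero polynomial of degree at most $k$,
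$$c_0s^k\le\sup_Q|q_+-q_-|\le C'(\eta+Bs^{k+1}),$$
with positive constants depending only on $f$ and $k$. Taking $s=\min\{1,c_0/(2C')\}/B$ gives $\eta\ge c_0s^k/(2C')$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.4

*Proof sketch:* Lipschitz graphs on one factor are antichains. An induction bounds the weight of a joint graph by a product of antichain weights. Sampling removes the finiteness assumption.

**The order.** Assume first that every $X_l$ has finite support, and restrict $C$ to the product of the supports. Let $Z_l$ be the finite set of pairs $(x_l,G_l(x))$ with $x\in C$. Give $(x,y)\in Z_l$ the weight $w_l(x,y)=\mathbb P(X_l=x)h_l(x,y)$, and define
$$(x,y)\prec(x',y')\iff y'-y>\Lambda|x'-x|.$$
By the triangle inequality, this is a strict partial order. An antichain is the graph of a $\Lambda$-Lipschitz function on a subset of $\mathcal M_l$. By (F1) and clipping to $[0,1]$, that function extends to a member of $\mathcal G_l$. So every antichain has weight at most $\alpha_l$.

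Call $A\subset\prod_lZ_l$ *free* if any two distinct members have a coordinate in which they are distinct and incomparable. The graph of $G$ is free. Otherwise there would be $x\ne x'$ with
$$|G_l(x)-G_l(x')|\ge\Lambda|x_l-x_l'|\quad\text{for all }l,$$
with strict inequality whenever $x_l\ne x_l'$. For every $p\in[1,\infty]$, this contradicts the Lipschitz condition.

**The induction.** Give points of $\prod_lZ_l$ the product weight. The expectation in the theorem is the weight of the graph of $G$. It therefore suffices to show that every free set $A$ has weight at most $\prod_l\alpha_l$. For $L=1$, a free set is an antichain.

For $L>1$, put $\alpha'=\prod_{l\ge2}\alpha_l$. For $z\in Z_1$, let $A_z=\{a:(z,a)\in A\}$, and let $u(z)$ be its weight. If $K\subset Z_1$ is a chain, freeness of $A$ implies that the sets $A_z$, $z\in K$, are disjoint and that their union is free. By induction,
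$$\sum_{z\in K}u(z)\le\alpha'.$$

Let $v(z)$ be the largest total $u$-weight of a possibly empty chain strictly below $z$. Then $I_z=[v(z),v(z)+u(z))$ is contained in $[0,\alpha')$. If $z\prec z'$, then $v(z')\ge v(z)+u(z)$, so $I_z$ and $I_{z'}$ are disjoint. Hence $\{z:t\in I_z\}$ is an antichain for every $t$. The weight of $A$ is
$$\sum_zw_1(z)u(z)=\int_0^{\alpha'}\sum_{z:\,t\in I_z}w_1(z)\,dt\le\alpha_1\alpha'.$$
No continuity of $h_l$ was used.

**General laws.** Draw $n$ independent samples from each $X_l$, independently across $l$. Write $\hat{\mathbb E}_l$ for their empirical means. By Arzelà–Ascoli, $\mathcal G_l$ has a finite subset $\mathcal G_{l,\eta}$ at uniform distance less than $\eta$ from each of its members. Put
$$\omega_{l,\eta}(x)=\sup_{|y-y'|<\eta}|h_l(x,y)-h_l(x,y')|.$$
This function is Borel, since the supremum may be taken over rationals. Dominated convergence gives $\mathbb E\,\omega_{l,\eta}(X_l)\to0$ as $\eta\to0$.

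Apply the finite case to the product of the empirical laws. Its left side has expectation exactly equal to the left side of the theorem. Its right side is at most
$$\prod_l\Big(\max_{g\in\mathcal G_{l,\eta}}\hat{\mathbb E}_l\,h_l(\cdot,g(\cdot))+\hat{\mathbb E}_l\,\omega_{l,\eta}\Big).$$
Take expectations and let $n\to\infty$. The law of large numbers and bounded convergence give the bound $\prod_l(\alpha_l+\mathbb E\,\omega_{l,\eta}(X_l))$. Finally let $\eta\to0$. ∎

### B.2 Proof of Theorem 5.2: lower bound

**Properties of $\Delta$.** The function $\Delta$ is nonincreasing and takes values in $[0,1]$. It is convex, since the loss is linear and mutual information is convex in the conditional law of $W_l$. By (F4) and Cauchy–Schwarz,
$$\Delta(r)\ge\Delta(0)-\sqrt{r/(2L)}.\tag{3}$$
In particular, $\Delta$ is continuous on $[0,\infty)$.

**From one route to all routes.** Let $\Psi$ be $\Lambda$-stable, and write $J=J(X)$. Clipping its outputs to $[0,1]$ preserves stability and does not increase the loss, so assume this has been done.

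Take $h_l$ as in Theorem 5.4 and bounded away from zero. Put $V=\prod_lh_l(X_l,\Psi_l(X))$ and $\pi(j)=\mathbb P(J=j)$. Applying Theorem 5.4 on each cell gives
$$\mathbb E[\pi(J)V]=\sum_j\pi(j)\,\mathbb E[\mathbf 1_{J=j}V]\le\prod_l\alpha_l.$$
Jensen's inequality yields
$$\sum_l\mathbb E\ln h_l\big(X_l,\Psi_l(X)\big)\le H(J)+\sum_l\ln\alpha_l.\tag{4}$$

**Choosing the weights.** Fix $\beta>0$ and $0<\theta\le1/2$. For $g\in\mathcal G_l$, put $k_g(x)=e^{-\beta d_l(x,g(x))}$. Among finite convex combinations of these functions, choose
$$a_l=\sum_gQ_l(g)k_g$$
for which $\mathbb E\ln a_l(X_l)$ is within $\theta^2$ of its supremum. Note that $e^{-\beta}\le a_l\le1$.

For any $g\in\mathcal G_l$, the function $(1-\theta)a_l+\theta k_g$ is another such combination. Put $u=k_g(X_l)/a_l(X_l)-1\in[-1,e^\beta]$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$\theta^2\ge\mathbb E\ln(1+\theta u)\ge\theta\,\mathbb Eu-\theta^2e^{2\beta}.$$
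The weights $h_l(x,y)=e^{-\beta d_l(x,y)}/a_l(x)$ therefore have $\alpha_l\le1+\theta(1+e^{2\beta})$. By (4),
$$H(J)+\beta L\,\mathrm{err}(\Psi)\ge-\sum_l\mathbb E\ln a_l(X_l)-L\theta(1+e^{2\beta}).\tag{5}$$

Define $W_l$ by $\mathbb P(W_l=g\mid X_l=x)=Q_l(g)k_g(x)/a_l(x)$. Mutual information is at most the mean relative entropy of this conditional law from $Q_l$. Hence
$$I(X_l;W_l)+\beta\,\mathbb E\,d_l\big(X_l,W_l(X_l)\big)\le-\mathbb E\ln a_l(X_l).$$
Summed over $l$, the left side is at least $s+\beta L\Delta(s)$, where $s=\sum_lI(X_l;W_l)$. Substitute into (5), let $\theta\to0$, and write $\lambda=1/(\beta L)$:
$$\mathrm{err}(\Psi)+\lambda H(J)\ge\inf_{s\ge0}\big[\Delta(s)+\lambda s\big]\qquad\text{for all }\lambda>0.\tag{6}$$

**The final estimate.** The right side of (6) is at least $\inf\Delta$, so (6) also holds at $\lambda=0$. Let $r>H(J)$. By convexity and monotonicity, there is $\lambda\ge0$ for which the infimum is attained at $s=r$. Then (6) gives $\mathrm{err}(\Psi)\ge\Delta(r)$. Letting $r\downarrow H(J)$, we obtain
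$$\mathrm{err}(\Psi)\ge\Delta(H(J))\ge\Delta(T\ln N).\qquad∎$$

### B.3 Proof of Theorem 5.2: upper bound

*Proof sketch:* We draw $N^{T-1}$ route maps at random. With probability of order at least $1/(T\ln N)$, one of them fits the input well. Concentration then shows that the best one fits almost as well on average.

**Choosing the route maps.** Put $r=(T-1)\ln N$. Take a family $(W_l)$ feasible for $\Delta(r)$, with average loss $\delta$, and make the pairs $(X_l,W_l)$ independent. Define
$$\imath(x,w)=\sum_l\ln\frac{\mathbb P(W_l=w_l\mid X_l=x_l)}{\mathbb P(W_l=w_l)},\qquad d(x,w)=\sum_ld_l\big(x_l,w_l(x_l)\big),$$
and let $t=\sqrt{(L/2)\ln(16(r+2))}$.

Under the joint law, $\mathbb E\,\imath\le r$ and $\mathbb E(-\imath)_+\le\mathbb Ee^{-\imath}\le1$. Thus $\mathbb E\,\imath_+\le r+1$, and Markov's inequality gives $\mathbb P(\imath\le r+2)\ge1/(r+2)$. By (F3), $\mathbb P(d>L\delta+t)\le1/(16(r+2))$. So the set
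$$\mathcal B=\{(x,w):\imath(x,w)\le r+2,\ d(x,w)\le L\delta+t\}$$
has probability at least $1/(2(r+2))$.

Let $b(x)=\mathbb P(\mathcal B\mid X=x)$. An independent draw $W'$ from the marginal law of $W=(W_l)$ satisfies $\mathbb P((x,W')\in\mathcal B)\ge e^{-r-2}b(x)$. Among $e^r=N^{T-1}$ independent draws, at least one succeeds with probability at least
$$1-\exp\big(-e^{-2}b(x)\big)\ge b(x)/8.$$
Averaging over $X$, we can fix the draws $w^j$, $j\in[N]^{T-1}$, so that $Y=\min_jd(X,w^j)$ satisfies
$$\mathbb P(Y\le L\delta+t)\ge\frac1{16(r+2)}=e^{-2t^2/L}.$$
Changing one $X_l$ changes $Y$ by at most $1$. By (F3), $\mathbb EY\le L\delta+2t$, that is,
$$\frac{\mathbb EY}{L}\le\delta+\sqrt{\frac{2\ln(16(r+2))}{L}}.\tag{7}$$
This step holds for any Borel losses with values in $[0,1]$.

**Expert networks.** Every $g\in\mathcal G_l$ is a uniform limit of two-layer networks that are $\Lambda$-Lipschitz on a ball containing $\mathcal M_l$. To see this, extend $g$ by (F1), multiply by $1-\eta$, and mollify. Approximate the result in $C^1$ on the ball by a polynomial. Write that polynomial as a finite sum of univariate polynomials of linear forms, and replace each by a fine piecewise linear interpolant. The last two approximations change values and gradients arbitrarily little, so the gradient norm stays below $\Lambda$ almost everywhere.

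Replace each $w^j_l$ by such a network $g^j_l$. Since $\varphi$ is continuous, the losses change arbitrarily little.

**Routing mechanism.** Let $j^*(x)$ be the first minimizer of $d(x,w^j)$. For each $i\in[T-1]$, use (F2) to approximate the one-hot vector of the $i$-th digit of $j^*$ in $L^2$ by a two-layer network $\sigma_i$. Outside a set of arbitrarily small probability, the largest entry of every $\sigma_i(X)$ identifies the correct digit.

Layer 1 is dense. It outputs all $\sigma_i(x)$ and the table whose row $j$ is $(g^j_l(x_l))_{l\in[L]}$. The gate of layer $i+1$ reads $\sigma_i$. Its $e$-th expert discards $\sigma_i$ and all rows whose $i$-th digit differs from $e$. This is a coordinate projection, hence a two-layer ReLU network.

One row remains after layer $T$. Every route map acts factor by factor, so the network is $\Lambda$-stable for every $p$.

**The final estimate.** The error exceeds the right side of (7) by an arbitrarily small amount, and $\delta$ can be arbitrarily close to $\Delta(r)$. By convexity and (3),
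$$\Delta(r)-\Delta(T\ln N)\le\Delta(0)-\Delta(\ln N)\le\sqrt{\ln N/(2L)}.$$
Also $r+2\le NT$ and $16NT\le(NT)^5$. The theorem follows from $\sqrt{10}+\sqrt{1/2}<4$. ∎

### B.4 Proof of Corollary 5.3

The inequality in part 1 is Theorem 5.2 combined with (3). A dense network has $H(J)=0$, so its error is at least $\Delta(0)$. Conversely, $\Delta(0)=\frac1L\sum_l\inf_{g\in\mathcal G_l}\mathbb E\,d_l(X_l,g(X_l))$, and the expert construction in B.3 approaches this value.

For identical factors, convexity gives $\Delta(r)=\Delta_1(r/L)$. The limit in part 2 follows from Theorem 5.2 and continuity of $\Delta_1$.

For the width claim, fix $n$ large enough that the network of B.3 for $n$ factors, with depth $\lfloor\tau n\rfloor$, has error at most $\Delta_1(\tau\ln N)+\eta/2$. Apply it successively to $\lfloor L/n\rfloor$ blocks, copying all other coordinates. Output zero on the remaining factors, and pad with identity layers to depth $\lfloor\tau L\rfloor$. The route maps still act factor by factor. The width is at most $2DL+O(1)$, and the remaining factors add at most $n/L$ to the error. ∎

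## C Proofs in Section 6

### C.1 Proof of Corollary 6.1

Put $w=(1-2\varepsilon)/\Lambda\le1/2$, so that $\rho=2w(E-1)/E$.

**Lower bound.** Fix $0<w'<w$. For every $i\in[E-1]$, pair each $z\in(i-w',i)$ with $z+w'$. The pairs are disjoint and have total probability $\rho'=2w'(E-1)/E$. A $\Lambda$-Lipschitz function misses at least one point of each pair, since $\Lambda w'<1-2\varepsilon$.

For each $l$, condition on the pair containing $X_l$, or on $X_l$ itself if it is unpaired. The factors remain independent and now have finite support. Paired factors are uniform on their pairs.

Clip the outputs to $[0,1]$, which creates no misses. For $\beta>0$, apply (4) to the conditional law, with $h_l=e^{-\beta}$ on a miss and $h_l=1$ otherwise. Then $\alpha_l\le(1+e^{-\beta})/2$ for paired factors, and $\alpha_l\le1$ for the others. Averaging over the conditioning gives
$$T\ln N\ge L\rho'\ln\frac2{1+e^{-\beta}}-\beta L\delta.$$
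Let $w'\uparrow w$, and choose $e^{-\beta}=q/(1-q)$ with $q=\delta/\rho$. The right side becomes $L\rho(1-H_{\rm b}(q))\ln2$.

**Upper bound.** Start with the square wave $\varepsilon+(1-2\varepsilon)f_l$. Replace each jump by a linear ramp on $[i-w,i]$ to obtain $g^-$, or on $[i,i+w]$ to obtain $g^+$. Both are $\Lambda$-Lipschitz two-layer networks, and each misses only on its own ramps.

Fix $0<q<\delta/\rho$. If $X_l$ lies on a ramp, let $W_l$ be the owner of that ramp with probability $q$, and the other function otherwise. Elsewhere choose between $g^\pm$ uniformly. Then $W_l$ is uniform, the miss probability is at most $\rho q$, and
$$I(X_l;W_l)=\rho\big(1-H_{\rm b}(q)\big)\ln2.$$

Apply (7) and the routing mechanism of B.3 with
$$T=1+\big\lceil L\rho(1-H_{\rm b}(q))/\log_2N\big\rceil.$$
The functions $g^\pm$ need no approximation, so continuity of the loss is not required. The expected fraction of misses is at most $\rho q+o(1)$, which is below $\delta$ for large $L$. Finally let $q\uparrow\delta/\rho$. ∎

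### C.2 Proof of Proposition 6.2

**Expert networks.** Group the factors in pairs. For a pair $(x_1,x_2)$, the number $c=x_2/x_1^2$ is a fifth root of unity. Since $x_1^4=\bar x_1$,
$$(x_1^2,x_2^2)=(\bar c\,x_2,\ c^2\bar x_1).$$
For fixed $c$, the right side is a real-linear isometry for every $\|\cdot\|_p$.

**Routing mechanism.** Layer 1 copies $x$ and approximates the one-hot vector of $c$ for each pair within $1/3$, using (F2). Each of the next $L/2$ layers reads one such vector and applies the corresponding isometry to its pair. The last layer discards the scores. This network is $1$-stable and exact.

**The value of $\Delta$.** Adjacent roots $z,z'$ satisfy
$$|z^2-z'^2|-|z-z'|=2\sin(2\pi/5)-2\sin(\pi/5)>2/3.\tag{8}$$
Any three roots contain an adjacent pair. So a $1$-Lipschitz function is within $1/3$ of $z^2$ at no more than two roots.

Let $q=\mathbb P(|W(X_1)-X_1^2|>1/3)$. Under the product of the marginals of $X_1$ and $W$, the complementary event has probability at most $2/5$. Data processing for relative entropy gives
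$$I(X_1;W)\ge(1-q)\ln(5/2)-H_{\rm b}(q)\ln2.$$
Since $\ln(5/2)>0.9$, the condition $I(X_1;W)\le0.9$ forces $q\ge q_0$ for some absolute $q_0>0$. Since $\frac12\ln5<0.9$, for large $L$ we get
$$\Delta(T\ln5)=\Delta_1(T\ln5/L)\ge q_0/9.$$

**Necessity of depth $L/2$.** By (8), a cell of an exact $1$-stable network cannot contain two distinct inputs that are equal or adjacent in every coordinate. It is therefore an independent set in the $L$-th strong power of the five-cycle. Such a set has at most $5^{L/2}$ points (Lovász, 1979). Covering all $5^L$ inputs requires $5^T\ge5^{L/2}$. ∎
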